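\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Exact Recovery via Weighted $\ell_1$ Minimization\\ under the Bare Condition $\delta<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Xiu, Wang and Kong studied $\ell_1$ minimization with weight $\gamma$ on a chosen index set and weight $1$ elsewhere. Their bound on the restricted isometry constant (RIC) tends to $1$ as $\gamma\to0$. We ask whether the limiting condition $\delta<1$, which only says that small sets of columns are linearly independent, suffices for a weight that can be computed in polynomial time. We prove that it does when the support is random. If $k$ values with magnitudes in $[1,\Gamma]$ are placed at random among $n$ coordinates, it is enough that
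$$\delta_{s+1}<1,\qquad s=O\big(k^2\ln^5n\,\ln(e\Gamma)\big).$$
With $s=O(k^5\ln^6n\,\ln^3(e\Gamma))$, the same holds on most supports for every choice of such values. Neither the order $s$ nor the number of arithmetic operations depends on the coherence or the conditioning of the matrix. The weight comes from a randomized reweighting algorithm which, for an arbitrary matrix, traps the support in a set of columns of rank at most $s$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressed} sensing \cite{CT,D} seeks a $k$-sparse signal $\hat x\in\R^n$ from the data $b=\Phi\hat x$, where $\Phi=(\phi_1,\dots,\phi_n)\in\R^{m\times n}$ and $m<n$. When every $2k$ columns are independent, $\hat x$ is the only solution of the \emph{$\ell_0$ minimization}
\begin{equation}\label{l0}\min\ \|x\|_0,\quad\text{s.t. }\Phi x=b.\end{equation}
Its tractable substitute, the \emph{$\ell_1$ minimization}
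\begin{equation}\label{l1}\min\ \|x\|_1,\quad\text{s.t. }\Phi x=b,\end{equation}
asks much more of $\Phi$. One way to narrow the gap is the \emph{weighted $\ell_1$ minimization} \cite{CWB,FMSY}
\begin{equation}\label{lw}\min\ \|\omega\circ x\|_1,\quad\text{s.t. }\Phi x=b,\end{equation}
where $\circ$ is the entrywise product. As in \cite{ZXWK}, we use two-level weights
\begin{equation}\label{wt}\omega_i=\gamma\ \ (i\in T),\qquad \omega_i=1\ \ (i\in T^C),\end{equation}
with $T\subseteq[n]=\{1,\dots,n\}$ and $0<\gamma\le1$. Recovery conditions are usually stated in the following terms.

\begin{Definition}[RIC \cite{CT}] The constant $\delta_s$ is the least $\delta\ge0$ such that
$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all $s$-sparse $x$.
\end{Definition}

Cai and Zhang \cite{CZ} showed that $\delta_{ak}<\sqrt{(a-1)/a}$ is the sharp condition for (\ref{l1}) when $a\ge4/3$. It forces the restricted condition number $(1+\delta_{ak})/(1-\delta_{ak})$ to be less than $4a$. For (\ref{lw}), Zhou, Xiu, Wang and Kong \cite{ZXWK} obtained the bound
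\begin{equation}\label{zb}\delta_{ak}<\sqrt{\frac{a-1}{a-1+\gamma^2}}.\end{equation}
Their $T$ and $\gamma$ come from a combinatorial problem over the null space, which their algorithm replaces by a heuristic that uses $b$.

As $\gamma\to0$, condition (\ref{zb}) becomes $\delta_{ak}<1$. Up to a scalar multiple of $\Phi$, this means just that every $ak$ columns are independent, the kind of hypothesis needed for (\ref{l0}). The argument of \cite{ZXWK} does not approach this limit, since the values of $\gamma$ it supplies exceed $1-1/k$. Still, the formula suggests a question. \emph{Is there an efficiently computable weight (\ref{wt}) for which $\delta<1$, at a moderate order, is enough?}

We study this question for random supports. For worst-case sparse least squares, Lin, Mirrokni and Woodruff \cite{LMW} showed that dependence on the condition number is unavoidable under a small-set expansion hypothesis. For random supports, the guarantees of Tropp \cite{Tr} and of Cand\`es and Plan \cite{CP} require small coherence. The rescaled Lasso of Kelner, Koehler, Meka and Rohatgi \cite{KKMR} permits bad conditioning of a special structure. For a general matrix one can guess $m$ columns \cite{Pr}, but a guess contains the support with probability at most $(m/n)^k$.

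The closest result is due to Chandrasekaran, Meka and Stavropoulos \cite{CMS}. For an arbitrary matrix, noisy data and a random support, they obtain small \emph{prediction} error from about $k^4(\ln\ln\kappa)^2\ln n$ rows, where $\kappa$ is a sparse condition number. Such a bound does not identify the signal, because without noise every solution of $\Phi x=b$ has prediction error zero. We know of no earlier polynomial-time method that recovers $\hat x$ for every matrix in general position when, say, $n=m^2$ and $k$ is a small power of $m$.

This paper makes three contributions:
\begin{itemize}
\item For every matrix and a random support, we compute in polynomial time a set $T$ that contains the support and whose columns have rank $O(k^2)$, up to logarithmic factors.
\item We deduce exact recovery by (\ref{lw}) under $\delta<1$ at that order. For $n=m^2$, this covers every matrix in general position up to $k=\sqrt m$, again up to logarithmic factors.
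\item At order $k^5$, we allow the values of the signal to be chosen after the support is known.
\end{itemize}

Section II reduces recovery to the choice of $T$. Section III states the main theorems, and Section IV presents the algorithm and its properties. Section V concludes, and the Appendix contains the proofs.

\section{Weighted Null Space Property}

Let $\mathcal N(\Phi)$ be the null space of $\Phi$, let $\Phi_T$ be the submatrix with columns in $T$, and let $\mathcal C_n^k$ be the family of $k$-subsets of $[n]$. We use the weighted null space property of \cite{ZXWK} one support at a time.

\begin{Definition}[WNSP at $S$] The pair $(\Phi,\omega)$ has the WNSP at $S\subseteq[n]$ if
$$\|\omega\circ h_S\|_1<\|\omega\circ h_{S^C}\|_1\quad\text{for all }h\in\mathcal N(\Phi)\setminus\{0\}.$$
\end{Definition}

\begin{Lemma}\label{lem:wnsp} Suppose that $T\ne[n]$ and that $\Phi_T$ has independent columns. Let $\omega$ be given by $(\ref{wt})$ with
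\begin{equation}\label{gam}\gamma=\Big(1+\max_{l\notin T}\|\Phi_T^\dagger\phi_l\|_1\Big)^{-1},\end{equation}
where $\dagger$ denotes the pseudoinverse. Then the WNSP holds at every $S\subseteq T$, and every $\hat x$ supported in $T$ is the unique solution of $(\ref{lw})$ with $b=\Phi\hat x$.
\end{Lemma}

This lemma is elementary, so the whole difficulty is to find $T$. The next example shows that normalizing the columns is no substitute, even for $k=2$.

\begin{Example}\label{ex} For $m\ge2$ there is an $m\times m^2$ matrix with unit columns, every $m$ of them independent, for which $(\ref{l1})$ fails on at least a fraction $\frac{m-1}{2(m+1)}$ of the supports of size two.
\end{Example}

Take generic $g_1,\dots,g_m,g'_1,\dots,g'_m\in\R^m$, and put $d_{ij}=\|g_i+g'_j\|_2$ and $\phi_{ij}=(g_i+g'_j)/d_{ij}$. For $i\ne i'$ and $j\ne j'$,
$$d_{ij}\phi_{ij}+d_{i'j'}\phi_{i'j'}=d_{ij'}\phi_{ij'}+d_{i'j}\phi_{i'j}.$$
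The two sides have different coefficient sums, and (\ref{l1}) fails for positive signals on the pair with the larger sum. This gives $\binom m2^2$ of the $\binom{m^2}2$ pairs. The matrix has rank $m$, so its null space varies continuously. The failures therefore survive a small perturbation into general position.\qed

\section{Restricted Isometry Property}

We call a signal \emph{$\Gamma$-bounded} if its nonzero entries have magnitudes in $[1,\Gamma]$. Throughout, $0<\varepsilon<1$, $s<n$ is a positive integer, and $C,C'$ are sufficiently large absolute constants.

The algorithms below perform a number of operations bounded by a fixed polynomial in $m$ and $n$. An operation is an exact arithmetic operation or comparison, a square root, a logarithm, or the toss of a biased coin. Their output is always a set $T$ with $\rank\Phi_T\le s$.

\begin{Theorem}\label{thm1} Let $\Phi$ be any real $m\times n$ matrix, and let
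\begin{equation}\label{s1}s\ge C\,\varepsilon^{-1}k^2\ln^5n\,\ln(e\Gamma).\end{equation}
Fix any $k$ numbers with magnitudes in $[1,\Gamma]$, and form $\hat x$ by placing them at $k$ distinct, uniformly random positions. Given only $\Phi$, $b=\Phi\hat x$, $\Gamma$ and $s$, the algorithm in Table \ref{alg} returns a set $T\supseteq\supp\hat x$ with probability at least $1-\varepsilon$.

If $\delta_{s+1}<1$, then on this event $\hat x$ is the unique solution of $(\ref{lw})$ with the weight $(\ref{wt})$, $(\ref{gam})$.
\end{Theorem}

The WNSP at $S$ concerns all signals on $S$, including those tailored to the columns in $S$. Our second result covers such signals.

\begin{Theorem}\label{thm2} Let $\Phi$ be any real $m\times n$ matrix, and let
\begin{equation}\label{s2}s\ge C'\varepsilon^{-2}k^5\ln^6n\,\ln^3(e\Gamma).\end{equation}
All but a fraction $\varepsilon$ of the sets $S\in\mathcal C_n^k$ have the following property. For every $\Gamma$-bounded $\hat x$ with support $S$, the algorithm of Section IV-C returns a set $T\supseteq S$ with probability at least $1/2$ over its own random choices.

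If $\delta_{s+1}<1$, then on this event $\hat x$ is the unique solution of $(\ref{lw})$ with the weight $(\ref{wt})$, $(\ref{gam})$.
\end{Theorem}

\begin{Remark} The hypothesis $\delta_{s+1}<1$ is used only to ensure that every $s+1$ columns are independent. If every $s+k$ columns are independent, then $\supp\hat x\subseteq T$ exactly when $b$ lies in the range of $\Phi_T$. Success can then be checked, and in Theorem \ref{thm2} at most two runs are needed on average.
\end{Remark}

\section{Randomized Reweighting}

\subsection{The Algorithm}

Put $L=\ln n$ and
$$\mathcal V=\{\pm(1+1/L)^j:\ j=0,1,\dots,\ (1+1/L)^j\le\Gamma\},\qquad W=|\mathcal V|\le4L\ln(e\Gamma).$$
Let $r=s-2W$ and $\sigma=n^{-14}$. Since $s<n$ and $C$ is large, (\ref{s1}) implies
\begin{equation}\label{basic}L\ge3,\qquad r\ge s/2,\qquad 3WL\le n,\qquad 2k^2\le n.\end{equation}

A \emph{candidate} is a pair $(i,c)\in[n]\times\mathcal V$. It stands for the guess $\hat x_i\approx c$. At the start of step $t$ it has a weight $q_t(i,c)>0$, and it is \emph{active} if $q_t(i,c)\ge n^{-6}$. Each $y\in\R^m$ defines a function on the candidates,
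$$f^y(i,c)=\begin{cases}c\langle y,\phi_i\rangle,&(i,c)\text{ active},\\0,&\text{otherwise.}\end{cases}$$
Let $T_t$ be the set of indices $i$ that have an active candidate. The functions $f^y$ form a space of dimension $\rank\Phi_{T_t}$. If this dimension exceeds $s$, linear algebra gives $y_1,\dots,y_r$ such that, for all $p,p'\in[r]$ and $c\in\mathcal V$,
\begin{gather}
\sum_iq_t(i,c)f^{y_p}(i,c)=0,\qquad \sum_iq_t(i,c)\ln q_t(i,c)\,f^{y_p}(i,c)=0,\label{cons}\\
\sum_{i,c'}q_t(i,c')f^{y_p}(i,c')f^{y_{p'}}(i,c')=\mathbf 1_{\{p=p'\}}.\label{orth}
\end{gather}
We select them by a fixed rule that depends only on $\Phi$ and $q_t$.

\begin{table}[h]
\caption{Randomized reweighting.\label{alg}}
\centering\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l}\hline
Set $q_1(i,c)=1/n$ for every candidate.\\
\textbf{For} $t=1,2,\dots$\\
\quad If $\rank\Phi_{T_t}\le s$, return $T=T_t$.\\
\quad Compute $y_1,\dots,y_r$ satisfying (\ref{cons}) and (\ref{orth}).\\
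\quad Draw $p_t$ uniformly from $[r]$, and put $f_t=f^{y_{p_t}}$.\\
\quad Let $\beta_t$ be $\sigma\langle y_{p_t},b\rangle$, truncated to $[-1,1]$.\\
\quad Draw $\xi_t\in\{-1,1\}$ with mean $\beta_t$.\\
\quad Set $q_{t+1}=q_t\circ(1+\sigma\xi_tf_t)$.\\
\textbf{End}\\\hline
\end{tabular}
\end{table}

Two ideas here are borrowed. Tilting a measure by small random linear functions, normalized by its current second moments, is Eldan's stochastic localization \cite{El}; see \cite{EM} for its interpretation as noisy observation. Walking in a subspace while freezing coordinates comes from discrepancy minimization \cite{Ba,LM}.

\subsection{Properties of the Algorithm}

The \emph{history} is the sequence of pairs $(p_t,\xi_t)$. It determines the weights, the stopping time and the output. The data $b$ affect only its distribution. Write $u_t(i,c)=(f^{y_p}(i,c))_{p\in[r]}\in\R^r$ and $\lambda=\sigma^2/r$. By (\ref{orth}),
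\begin{equation}\label{iso}\sum_iq_t(i,c)\langle w,u_t(i,c)\rangle^2\le\|w\|_2^2\qquad(w\in\R^r,\ c\in\mathcal V).\end{equation}

\begin{Lemma}\label{lem:inv} For any input $b$, each $q_t(\cdot,c)$ is a probability vector, and the algorithm makes at most $3WL/\sigma^2\le n^{29}$ steps. Moreover,
\begin{equation}\label{energy}\E\sum_t\lambda\sum_iq_t(i,c)\|u_t(i,c)\|_2^2\le3L\qquad(c\in\mathcal V).\end{equation}
\end{Lemma}

It remains to show that the correct candidates stay active. For the next two lemmas, fix $x_1,\dots,x_k$ with magnitudes in $[1,\Gamma]$, let $i_1,\dots,i_k$ be \emph{independent} and uniform in $[n]$, and let $b=\sum_jx_j\phi_{i_j}$. Write $x_j=\rho_jc_j$ with $c_j\in\mathcal V$ and $1\le\rho_j<1+1/L$. Put
$$Z_j=(i_j,c_j),\qquad z_{t,j}=\sigma f_t(Z_j),\qquad G_{jj'}(t)=\sum_{t'\le t}z_{t',j}z_{t',j'}.$$
A history is \emph{regular} if, after each of its steps $t$ and for every $j$,
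\begin{equation}\label{reg}q_{t+1}(Z_j)\ge n^{-6},\qquad G_{jj}(t)\le24L,\qquad\sum_{j'\ne j}|G_{jj'}(t)|\le1.\end{equation}
Let $\tau$ be the first step after which (\ref{reg}) fails. If there is none, let $\tau$ be the total number of steps.

The sum in (\ref{reg}) measures the interference between the entries of the signal. By (\ref{iso}), it should be small if the positions are independent samples from the weights. But the weights have been computed from $b$, and so they depend on all the positions. The next lemma, which is the main step, shows that this dependence costs only a constant factor for each position examined.

\begin{Lemma}\label{lem:dec} Let $\emptyset\ne I\subseteq[k]$, and let $\psi_t:[n]^I\to[0,\infty)$ be determined by the first $t-1$ steps of the history. Then
$$\E\sum_{t\le\tau}\psi_t\big((i_j)_{j\in I}\big)\le e^{6|I|}\,\E'\sum_t\sum_{l\in[n]^I}\psi_t(l)\prod_{j\in I}q_t(l_j,c_j),$$
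where $\E'$ refers to a run on the input $b'=\sum_{j\notin I}x_j\phi_{i_j}$, and $t$ on the right ranges over the steps of that run.
\end{Lemma}

\begin{Lemma}\label{lem:reg} Under $(\ref{s1})$, the complete history is regular with probability at least $1-\varepsilon/2$. In that case $i_1,\dots,i_k\in T$.
\end{Lemma}

\subsection{Values That Depend on the Support}

For Theorem \ref{thm2}, the algorithm is also given $k$, and it first hides the signal among random entries of its own. Put
$$\eta=\frac1{100\sqrt{kL}},\qquad\mathcal U=\{\pm(1+\eta)^j:\ j=0,1,\dots,\ (1+\eta)^j\le\Gamma\},\qquad K=k^2|\mathcal U|.$$
Draw $K-k$ independent uniform pairs $(l_j,v_j)\in[n]\times\mathcal U$, and run Table \ref{alg} on $b+\sum_jv_j\phi_{l_j}$. The resulting set $T$ is used in (\ref{lw}) with the original $b$.

\section{Conclusion}

On most supports, the limiting case $\delta<1$ of (\ref{zb}) is enough for exact recovery with an efficiently computable two-level weight. The price is a larger order, which is polynomial in $k$, $\ln n$ and $\ln\Gamma$.

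The results concern exact data and exact arithmetic. The step size was chosen to shorten the proofs, so the running time is a polynomial of large degree, and we make no claim about practical speed. We do not know whether the exponents of $k$ can be lowered or the dependence on $\Gamma$ removed. We also do not know whether a weight independent of $b$ can achieve an order polynomial in $k$ and $\ln n$.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:wnsp}}\\
Let $h\in\mathcal N(\Phi)\setminus\{0\}$. Then $h_T=-\sum_{l\notin T}h_l\Phi_T^\dagger\phi_l$. Hence $h_{T^C}\ne0$, and for $S\subseteq T$,
$$\|\omega\circ h_S\|_1\le\gamma\|h_T\|_1<\|h_{T^C}\|_1\le\|\omega\circ h_{S^C}\|_1.$$
For $S=\supp\hat x$, the triangle inequality now gives
$$\|\omega\circ(\hat x+h)\|_1\ge\|\omega\circ\hat x\|_1-\|\omega\circ h_S\|_1+\|\omega\circ h_{S^C}\|_1>\|\omega\circ\hat x\|_1.$$
This proves uniqueness.\qed

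\medskip
\noindent\textbf{Proof of Lemma \ref{lem:inv}}\\
The function $f_t$ vanishes wherever $q_t<n^{-6}$, and $\sum_{i,c}q_tf_t^2=1$. Therefore
\begin{equation}\label{small}|\sigma f_t|\le n^{-11}.\end{equation}
So the weights stay positive, and the first equation in (\ref{cons}) preserves $\sum_iq_t(i,c)=1$.

Fix $c$, and let $H_t=\sum_iq_t(i,c)\ln q_t(i,c)\in[-L,0]$. For $|z|\le1/2$ we have $(1+z)\ln(1+z)\ge z+z^2/3$. Taking $z=\sigma\xi_tf_t(i,c)$ and using both equations in (\ref{cons}), we get
$$H_{t+1}-H_t\ge\frac{\sigma^2}3\sum_iq_t(i,c)f_t(i,c)^2.$$
Thus every history satisfies
\begin{equation}\label{path}\sigma^2\sum_t\sum_iq_t(i,c)f_t(i,c)^2\le3L.\end{equation}
Summing (\ref{path}) over $c$ bounds the number of steps. Since $p_t$ is uniform given the past, taking expectations in (\ref{path}) gives (\ref{energy}).\qed

\medskip
The remaining proofs share three observations. First, $|\ln(1+z)-z+z^2/2|\le|z|^3$ for $|z|\le1/2$. Hence, for at most $n^{29}$ numbers with $|z_t|\le n^{-10}$,
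\begin{equation}\label{taylor}\Big|\sum_t\ln(1+z_t)-\sum_t\big(z_t-z_t^2/2\big)\Big|\le1/n.\end{equation}
In particular, with $M_j(t)=\sum_{t'\le t}\xi_{t'}z_{t',j}$,
\begin{equation}\label{logq}\big|\ln\big(nq_{t+1}(Z_j)\big)-M_j(t)+G_{jj}(t)/2\big|\le1/n.\end{equation}
Second, the event $\{t\le\tau\}$ is determined by the positions and the first $t-1$ steps. On it every $Z_j$ is active at step $t$, so by (\ref{basic}) and (\ref{small}) there is no truncation, and
\begin{equation}\label{bias}\beta_t=\sum_j\rho_jz_{t,j},\qquad|\beta_t|\le n^{-10}.\end{equation}
Third, one step changes $G_{jj'}$ by at most $n^{-22}$. So we always have
\begin{equation}\label{over}G_{jj}(\tau)\le24L+1,\qquad\sum_{j'\ne j}|G_{jj'}(\tau)|\le2.\end{equation}

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:dec}}\\
Fix the positions and a regular history $\mathcal H$ of length $t-1$ after which the algorithm does not stop. Let $P_b(\mathcal H)$ and $P_{b'}(\mathcal H)$ be its probabilities on the inputs $b$ and $b'$. Along $\mathcal H$, the means of the signs are given by (\ref{bias}) on input $b$, and by $\beta'_{t'}=\sum_{j\notin I}\rho_jz_{t',j}$ on input $b'$. By (\ref{taylor}),
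$$\ln\frac{P_b(\mathcal H)}{P_{b'}(\mathcal H)}=\sum_{t'<t}\ln\frac{1+\xi_{t'}\beta_{t'}}{1+\xi_{t'}\beta'_{t'}}\le\sum_{j\in I}\rho_jM_j-\frac12\sum_{t'<t}\big(\beta_{t'}^2-\beta_{t'}'^{\,2}\big)+\frac2n.$$
Here and below, $M_j$ and $G_{jj'}$ are evaluated at $t-1$. Regularity and $1\le\rho_j\le2$ give
$$\sum_{t'<t}\big(\beta_{t'}^2-\beta_{t'}'^{\,2}\big)\ge\sum_{j\in I}\Big(\rho_j^2G_{jj}-2\sum_{j'\ne j}\rho_j\rho_{j'}|G_{jj'}|\Big)\ge\sum_{j\in I}(\rho_jG_{jj}-8).$$
Since $0\le\rho_j-1\le1/L$ and $\ln(nq_t(Z_j))\le L$, it follows from (\ref{logq}) that
$$\rho_j(M_j-G_{jj}/2)\le\ln\big(nq_t(Z_j)\big)+1+2/n.$$
Combining the three displays, and using $5+4/n\le6$, we obtain
$$P_b(\mathcal H)\le P_{b'}(\mathcal H)\prod_{j\in I}\big(e^6\,n\,q_t(i_j,c_j)\big).$$
Multiply by $n^{-k}\psi_t((i_j)_{j\in I})$, and sum over $t$, the positions and the histories $\mathcal H$ as above. On the right we may drop the requirement of regularity, because all terms are nonnegative. As $P_{b'}(\mathcal H)$ does not depend on $(i_j)_{j\in I}$, this is the claimed inequality.\qed

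\medskip
\noindent\textbf{Proof of Lemma \ref{lem:reg}}\\
Put $D=e^6$, $A=2D+\ln k$ and $\theta=3WL/r$. Lemma \ref{lem:inv} gives $\lambda\tau\le\theta$. By (\ref{s1}) and (\ref{basic}),
\begin{equation}\label{theta}k^2L\theta\le\frac{24\varepsilon}{CL^2}.\end{equation}
Write $u_{t,j}=u_t(Z_j)$ and
$$R_{t,j}=\Big(\sum_{j'\ne j}|\langle u_{t,j},u_{t,j'}\rangle|-Ak\|u_{t,j}\|_2\Big)_+.$$

\emph{Step 1: the interference.} We claim that, for an absolute constant $C_1$,
\begin{equation}\label{R}\E\sum_{t\le\tau}\lambda R_{t,j}^2\le C_1kL.\end{equation}
Fix $j$. For $j'\ne j$, let $\alpha_{t,j'}=|\langle u_{t,j},u_{t,j'}\rangle|/(k\|u_{t,j}\|_2)$, taken to be $0$ if $u_{t,j}=0$. Split $\sum_{j'}\alpha_{t,j'}$ into the terms greater than $1$ and the others. Using $(z)_+^2\le2e^z$, and $e^\alpha\le1+2\alpha$ on $[0,1]$, we find
\begin{equation}\label{point}R_{t,j}^2\le k^2\|u_{t,j}\|_2^2\Big(2\sum_{j'}\alpha_{t,j'}^2+2\sum_{j'\ne j''}\alpha_{t,j'}^2\alpha_{t,j''}^2+4e^{-A}\prod_{j'}(1+2\alpha_{t,j'})\Big),\end{equation}
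where $j',j''$ range over $[k]\setminus\{j\}$.

Now hold the history and the position $i_j$ fixed, and average over the position $i_{j'}$ with the weights $q_t(\cdot,c_{j'})$. By (\ref{iso}), the average of $\alpha_{t,j'}^2$ is at most $k^{-2}$. Hence the average of $\alpha_{t,j'}$ is at most $k^{-1}$. Let $J\subseteq[k]\setminus\{j\}$ and $d\in\{1,2\}$. Lemma \ref{lem:dec} with $I=J\cup\{j\}$, followed by (\ref{energy}) for the input $b'$, gives
$$\E\sum_{t\le\tau}\lambda\|u_{t,j}\|_2^2\prod_{j'\in J}\alpha_{t,j'}^d\le3LD\,(Dk^{-d})^{|J|}.$$
Expanding the product in (\ref{point}) and applying this bound to each term, we get
$$\E\sum_{t\le\tau}\lambda R_{t,j}^2\le3LDk^2\Big(\frac{2D}k+\frac{2D^2}{k^2}+4e^{-A}\Big(1+\frac{2D}k\Big)^k\Big).$$
The last term in the bracket is at most $4/k$. This proves (\ref{R}).

\emph{Step 2: three likely events.} Let $N_j(t)=\sum_{t'\le t}(\xi_{t'}-\beta_{t'})z_{t',j}$. By Hoeffding's lemma, $\exp(-N_j/2-G_{jj}/8)$ is a supermartingale starting at $1$. By optional stopping and Markov's inequality, except with probability $kn^{-2}\le1/n$,
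\begin{equation}\label{E1}N_j(\tau)\ge-G_{jj}(\tau)/4-4L\quad\text{for all }j.\end{equation}

Given the positions and the past, $z_{t,j}z_{t,j'}$ has mean $\lambda\langle u_{t,j},u_{t,j'}\rangle$ and variance at most $n^{-44}$. There are at most $n^{29}$ steps. By Chebyshev's inequality, except with probability $16k^4n^{-15}\le1/n$,
\begin{equation}\label{E2}\Big|G_{jj'}(\tau)-\sum_{t\le\tau}\lambda\langle u_{t,j},u_{t,j'}\rangle\Big|\le\frac1{4k}\quad\text{for all }j,j'.\end{equation}

Finally, $(\sum_{t\le\tau}\lambda R_{t,j})^2\le\theta\sum_{t\le\tau}\lambda R_{t,j}^2$. By (\ref{R}), except with probability $16C_1k^2L\theta$,
\begin{equation}\label{E3}\sum_{t\le\tau}\lambda R_{t,j}\le1/4\quad\text{for all }j.\end{equation}
By (\ref{theta}) and $n>s\ge C/\varepsilon$, the three exceptional probabilities add up to at most $\varepsilon/2$.

\emph{Step 3: regularity.} Assume (\ref{E1})--(\ref{E3}). We show that (\ref{reg}) holds at $t=\tau$, which means that the complete history is regular.

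By (\ref{over}) and (\ref{E2}), $\sum_{t\le\tau}\lambda\|u_{t,j}\|_2^2\le26L$. Hence (\ref{E2}), (\ref{E3}) and the Cauchy--Schwarz inequality give
$$\sum_{j'\ne j}|G_{jj'}(\tau)|\le\frac14+\sum_{t\le\tau}\lambda\big(R_{t,j}+Ak\|u_{t,j}\|_2\big)\le\frac12+Ak\sqrt{26L\theta}\le1.$$
The last inequality follows from (\ref{theta}) and $A\le(2D+1)L$, for $C$ large. By (\ref{bias}),
$$M_j(\tau)=N_j(\tau)+\sum_{j'}\rho_{j'}G_{jj'}(\tau)\ge N_j(\tau)+G_{jj}(\tau)-2.$$
Together with (\ref{logq}) and (\ref{E1}), this yields
$$L\ge\ln\big(nq_{\tau+1}(Z_j)\big)\ge G_{jj}(\tau)/4-4L-3\ge G_{jj}(\tau)/4-5L.$$
Therefore $G_{jj}(\tau)\le24L$ and $q_{\tau+1}(Z_j)\ge n^{-6}$. Every $Z_j$ is active when the algorithm stops, so $i_j\in T$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm1}}\\
By (\ref{basic}), $k$ independent uniform positions are distinct with probability at least $1/2$. Conditioning on this event gives the model of the theorem, and at most doubles the failure probability in Lemma \ref{lem:reg}.

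There are at most $n^{29}$ steps, and each consists of linear algebra on an array with $nW\le n^2$ rows and $m$ columns. If $\delta_{s+1}<1$, then $\rank\Phi_T\le s$ forces $|T|\le s$. So $\Phi_T$ has independent columns, and Lemma \ref{lem:wnsp} applies.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2}}\\
Let $\mathcal B$ be the family of supports that lack the stated property. For each $S\in\mathcal B$, choose a signal $x^S$ that witnesses this. Round its nonzero entries toward zero to elements of $\mathcal U$, and call the result $\tilde x^S$.

For a list $Y=((i_j,x_j))_{j\le K}\in([n]\times\mathcal U)^K$, let $\pi(Y)$ be the probability that the run on $\sum_jx_j\phi_{i_j}$ is not regular, with regularity defined for these $K$ terms. The function $\pi$ is symmetric in the terms. Below, $\E$ refers to a uniformly random list. Since $|\mathcal U|\le400\sqrt{kL}\ln(e\Gamma)$, condition (\ref{s2}) implies (\ref{s1}) with $K$ and $\varepsilon^2/100$ in place of $k$ and $\varepsilon$. Lemma \ref{lem:reg}, applied conditionally on the values, gives
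\begin{equation}\label{iid}\E\pi\le\varepsilon^2/200.\end{equation}

\emph{Step 1: hiding the chosen values.} For a $k$-subset $J\subseteq[K]$, prescribe values for the terms in $J$ as follows. If the positions $(i_j)_{j\in J}$ form a set $S\in\mathcal B$, prescribe $x_j=\tilde x^S_{i_j}$. Otherwise prescribe $x_j=1$. Let $F_J(Y)$ equal $|\mathcal U|^k$ if the values on $J$ are the prescribed ones, and $0$ otherwise. Conditioning on the positions shows that
$$\E F_J=1,\qquad\E F_JF_{J'}\le|\mathcal U|^{2k-|J\cup J'|}=|\mathcal U|^{|J\cap J'|}.$$
Let $F$ be the average of $F_J$ over all $J$. A uniform $J'$ contains a given set $I$ with probability at most $(k/K)^{|I|}$. Summing over $I\subseteq J$ gives
$$\E F^2\le(1+|\mathcal U|k/K)^k\le e.$$
By symmetry, the Cauchy--Schwarz inequality and (\ref{iid}),
\begin{equation}\label{hide}\E F_J\pi=\E F\pi\le\sqrt{e\,\E\pi}\le\varepsilon/8.\end{equation}

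\emph{Step 2: undoing the rounding.} Fix $S\in\mathcal B$ and the $K-k$ added terms. Let $Y$ consist of the terms of $\tilde x^S$, indexed by $J$, and the added terms. Define regularity and $\tau$ from $Y$. We compare the run on the input given by $Y$ with the run in which $\tilde x^S$ is replaced by $x^S$.

For $t\le\tau$, the two means of $\xi_t$ have modulus at most $1/2$. They differ by
$$\Delta_t=\sum_{j\in J}\eta_j\rho_jz_{t,j},\qquad\text{where }\eta_j=x^S_{i_j}/\tilde x^S_{i_j}-1\in[0,\eta).$$
By (\ref{over}),
$$\sum_{t\le\tau}\Delta_t^2\le4\eta^2\sum_{j,j'\in J}|G_{jj'}(\tau)|\le4\eta^2k(24L+3)\le1/100.$$
The relative entropy between the two laws of $\xi_t$ is at most their $\chi^2$ divergence, and hence at most $2\Delta_t^2$. By the chain rule and Pinsker's inequality, the laws of the two histories stopped at $\tau$ differ by at most $1/10$ in total variation. A complete regular history has $S\subseteq T$. So the run with $x^S$ fails with probability at most $\pi(Y)+1/10$.

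\emph{Step 3: counting.} By the choice of $x^S$, this failure probability, averaged over the added terms, exceeds $1/2$. Thus the average of $\pi(Y)$ over the added terms exceeds $1/4$ for every $S\in\mathcal B$. By (\ref{hide}), $k$ independent uniform positions form a member of $\mathcal B$ with probability at most $\varepsilon/2$. They are distinct with probability at least $1/2$, so $|\mathcal B|\le\varepsilon|\mathcal C_n^k|$. The claims about the running time and about (\ref{lw}) follow as in Theorem \ref{thm1}.\qed

\begin{thebibliography}{99}
\bibitem{Ba} N. Bansal, ``Constructive algorithms for discrepancy minimization,'' in \emph{Proc. FOCS}, 2010.
\bibitem{CZ} T. T. Cai and A. Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{CP} E. J. Cand\`es and Y. Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol. 37, 2009.
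\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{CWB} E. J. Cand\`es, M. B. Wakin and S. P. Boyd, ``Enhancing sparsity by reweighted $\ell_1$ minimization,'' \emph{J. Fourier Anal. Appl.}, vol. 14, 2008.
\bibitem{CMS} G. Chandrasekaran, R. Meka and K. Stavropoulos, ``Sparse linear regression is easy on random supports,'' arXiv:2511.06211, 2025.
\bibitem{D} D. L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{EM} A. El Alaoui and A. Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.
\bibitem{El} R. Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.
\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab and \"O. Y{\i}lmaz, ``Recovering compressively sampled signals using partial support information,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
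\bibitem{KKMR} J. A. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' arXiv:2402.15409, 2024.
\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff, ``The condition-number barrier in sparse least squares,'' arXiv:2608.02588, 2026.
\bibitem{LM} S. Lovett and R. Meka, ``Constructive discrepancy minimization by walking on the edges,'' \emph{SIAM J. Comput.}, vol. 44, 2015.
\bibitem{Pr} E. Prange, ``The use of information sets in decoding cyclic codes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, 1962.
\bibitem{Tr} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, 2008.
\bibitem{ZXWK} S. Zhou, N. Xiu, Y. Wang and L. Kong, ``Exact recovery for sparse signal via weighted $\ell_1$ minimization,'' arXiv:1312.2358, 2013.
\end{thebibliography}

\end{document}
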